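\documentclass[letterpaper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sA{{\mathcal A}}
\def\sB{{\mathcal B}}
\def\sF{{\mathcal F}}
\def\sG{{\mathcal G}}
\def\tv{\tilde{v}}
\def\ta{\tilde{a}}
\def\one{\mathbf{1}}
\renewcommand{\qedsymbol}{$\diamondsuit$}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\large\bf Uniqueness and sharp convergence of symmetric linear equilibria\\ in Kyle models with multiple insiders}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{verse}{\sc Abstract}:
Choi and Larsen (2026) construct an equilibrium in the discrete-time model of Foster and Viswanathan (1996). For a fixed signal correlation, they show that it converges pointwise before the terminal time to the equilibrium of Back, Cao, and Willard (2000). We strengthen both results. First, on every trading grid there is exactly one symmetric linear equilibrium, and it is isolated among all linear equilibria. Second, for $N$ equally spaced trading times and a fixed number of insiders, we prove an error bound of the optimal order $\log N/N$ for the timing of information revelation, uniformly over time and over all nondegenerate correlations. The continuous-time model has the right timing in the limit if and only if the correlation approaches one at most subexponentially fast in $N$. At exponential speed, it is preceded by a phase of geometric revelation whose length we compute. For a fixed correlation, we also find the exact leading error terms.
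\end{verse}

\section{Introduction}

Foster and Viswanathan (1996) study a version of Kyle (1985) in which $M\ge2$ insiders hold equally correlated signals about the dividend. Their model has two benchmarks. With identical signals, Holden and Subrahmanyam (1992) show that frequent trading reveals the information almost at once. With imperfectly correlated signals and continuous trading, Back, Cao, and Willard (2000) find an equilibrium with gradual revelation. Choi and Larsen (2026) prove that the model with $N$ equally spaced trading times has an equilibrium. They also prove convergence to the second benchmark, without a rate, for each fixed correlation and each time $t<1$.

Our first result adds uniqueness to their existence theorem and extends it to arbitrary trading times. Orders and prices may be any affine functions of the order history. Exactly one such equilibrium is symmetric, and no asymmetric one is close to it. Choi and Larsen (2026) show that each terminal variance generates one path of their recursion, and they find a suitable terminal variance by the intermediate value theorem. That argument does not exclude several suitable values. We shoot from the initial time instead, in variables that make the recursion monotone. We do not consider nonlinear or mixed equilibria, and we do not settle whether there are asymmetric linear equilibria far from the symmetric one.

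Our second result connects the two benchmarks for equally spaced trading times. Suppose that the correlation is $1-e^{-aN}$. There is an explicit algebraic number $r_*>1$ such that the remaining variance falls by a factor of about $r_*$ per round until time $\min\{1,a/\log r_*\}$. Afterwards it follows the continuous-time path, compressed into the time that is left. This comes from a single error bound whose constant depends only on $M$. For a fixed correlation, we show that the discrete market runs ahead of its limit by the factor
$$
1+\frac1N\Big(\frac14\log N+\frac{M-1}{M}\log\log N+O(1)\Big)
$$
at times $t\in(0,1)$. Expected profits converge at the much slower exact rate $N^{-1/2}(\log N)^{-3}$.

For one trading round, Lambert, Ostrovsky, and Panov (2018) prove uniqueness of the linear equilibrium without any symmetry. Sonntag (2026, Chapter 8) reports existence and uniqueness in a symmetric linear class for a related model with an exponentially distributed announcement date. Kim, Choi, and Lim (2026) obtain upper bounds of order $\log N/N$ and $(\log N)^2/N$, away from the terminal time, for one insider facing oligopolistic market makers. From Choi and Larsen (2026) we take the recursion, the use of shooting, the integral transform of the limiting ODE, and an application of the AM-GM inequality. We express the second-order condition through a quadratic form for trading costs, an idea familiar from work on price manipulation; see Huberman and Stanzl (2004) and Sonntag (2026, Chapter 7).

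\section{Foster and Viswanathan (1996)}

We describe the model on a grid $0=t_0<t_1<\dots<t_N=1$ with $h_n:=t_n-t_{n-1}$ and mesh $h:=\max_nh_n$. We write $\Delta X_n:=X_n-X_{n-1}$ and $\one:=(1,\dots,1)^\top\in\R^M$.

\emph{Noise traders:} Their orders $\Delta w_n\sim\mathcal N(0,\sigma_n^2)$ are independent, where $\sigma_n^2:=\sigma_w^2h_n$ and $\sigma_w>0$.

\emph{Informed traders:} Trader $i\in\{1,\dots,M\}$ knows $\ta_i$. The vector $\ta=(\ta_1,\dots,\ta_M)^\top$ is centered Gaussian with positive definite covariance matrix $P_0$, and it is independent of $w$. The dividend is $\tv:=\sum_i\ta_i$ and the order flow is
$$
\Delta y_n:=\sum_{i=1}^M\Delta\theta_{i,n}+\Delta w_n,\qquad y_0:=0.
$$
A strategy specifies $\Delta\theta_{i,n}$ as a Borel function of $(\ta_i,y_1,\dots,y_{n-1})$. It is admissible if the resulting orders are square integrable. Trader $i$ maximizes
\begin{equation}\label{obj}
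\E\Big[\sum_{n=1}^N(\tv-p_n)\Delta\theta_{i,n}\Big].
\end{equation}
Conditioning this objective on $\ta_i$ gives the same maximizers.

\emph{Market makers:} With $\sG_n:=\sigma(y_1,\dots,y_n)$, competitive prices satisfy
\begin{equation}\label{eff}
p_n=\E[\tv|\sG_n],\qquad p_0=0.
\end{equation}

\begin{definition}
A \emph{linear profile} consists of real loadings $\beta_{i,n}$ and affine functions $g_{i,n}$ and $\pi_n$, which prescribe
$$
\Delta\theta_{i,n}=\beta_{i,n}\ta_i+g_{i,n}(y_1,\dots,y_{n-1}),\qquad p_n=\pi_n(y_1,\dots,y_n).
$$
It is a \emph{linear equilibrium} if
\begin{itemize}
\item[(i)] condition \eqref{eff} holds, and
\item[(ii)] each trader's rule maximizes \eqref{obj} over her admissible strategies, given $\pi$ and the other traders' rules.
\end{itemize}
It is \emph{symmetric} if $\beta_{1,n}=\dots=\beta_{M,n}$ for all $n$. \hfill$\diamondsuit$
\end{definition}

The equilibria in Definition 2.2 of Choi and Larsen (2026) are symmetric linear equilibria in this sense. Like them, we assume that $P_0$ has diagonal entries $\sigma_{\ta}^2$ and off-diagonal entries $\rho$, where
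\begin{equation}\label{sym}
M\ge2,\qquad -\frac{\sigma_{\ta}^2}{M-1}<\rho<\sigma_{\ta}^2 .
\end{equation}
Other covariance matrices appear only in Theorem \ref{thm_main}.3 and Lemma \ref{lem_foc}. We set
$$
s:=\sigma_{\ta}^2-\rho,\qquad\kappa:=M(M-1)s,\qquad
\Sigma_0:=\frac{\sigma_{\ta}^2+(M-1)\rho}{(M-1)s},\qquad x_0:=\frac1{\Sigma_0}.
$$
For a sequence $x_0<x_1<\dots<x_N$, we write
$$
d_n:=x_n-x_{n-1},\quad r_n:=\frac{x_n}{x_{n-1}},\quad
A_n:=1-\frac{(M-1)d_n}{Mx_n},\quad
B_n:=1-\frac{d_n}M\Big(1+\frac1{x_{n-1}}\Big).
$$

\begin{theorem}\label{thm_main}
Assume \eqref{sym}, and let $N\ge1$ and the grid be arbitrary.
\begin{enumerate}
\item Exactly one strictly increasing sequence starting at $x_0$ satisfies
\begin{equation}\label{rec}
B_n\sqrt{\frac{h_n}{d_n}}=A_{n+1}\sqrt{\frac{h_{n+1}}{d_{n+1}}},\quad n=1,\dots,N-1,\qquad B_N=0.
\end{equation}
\item There is exactly one symmetric linear equilibrium. It is given by
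\begin{equation}\label{eqm}
\Delta\theta_{i,n}=b_n\Big(\ta_i-\frac{p_{n-1}}M\Big),\quad
\Delta p_n=\lambda_n\Delta y_n,\quad
b_n=\sigma_n\sqrt{\frac{d_n}\kappa},\quad
\lambda_n=\frac{\sqrt{\kappa d_n}}{\sigma_nx_n}.
\end{equation}
The remaining variance is $\E[(\tv-p_n)^2]=\kappa\Sigma_n$, where $\Sigma_n:=1/x_n$.
\item This equilibrium is isolated among all linear equilibria. More precisely, there are neighborhoods $\mathcal V\subset\R^{MN}$ of its loadings and $\mathcal U$ of $P_0$ such that, for every covariance matrix in $\mathcal U$, exactly one linear equilibrium has loadings in $\mathcal V$.
\end{enumerate}
\end{theorem}

Section \ref{sec_unique} contains the proof. For $h_n=1/N$, squaring \eqref{rec} gives the recursion in Theorem 2.3 of Choi and Larsen (2026), and \eqref{eqm} is their equilibrium.

\section{Back, Cao, and Willard (2000)}

We need only the formulas for the continuous-time equilibrium. Define
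$$
\alpha:=2-\frac4M,\qquad\phi(x):=x^\alpha e^{-2x/M},\qquad\Phi(x):=\int_x^\infty\phi(u)\,du,
$$
and let the continuous, strictly decreasing function $S:[0,1]\to[0,\Sigma_0]$ be given by
\begin{equation}\label{S}
\Phi\big(1/S(t)\big)=(1-t)\Phi(x_0).
\end{equation}
Two differentiations show that $S$ solves
$$
S''=\frac{4(M-1)S-2}{MS^2}(S')^2,\qquad S(0)=\Sigma_0,\qquad S(1)=0.
$$
In the equilibrium of Back, Cao, and Willard (2000), the remaining variance is $\kappa S(t)$ and the price impact is $\sqrt{-\kappa S'(t)}/\sigma_w$; see Theorem 3.1 in Choi and Larsen (2026), where $\sigma_w=1$. The insiders' total expected profit is
$$
\Pi:=\sigma_w\sqrt\kappa\int_0^1\sqrt{-S'(t)}\,dt.
$$
We denote the total expected profit in \eqref{eqm} by $\Pi_N$.

To compare the two models for all correlations at once, we use
$$
T_n:=1-\frac{\Phi(x_n)}{\Phi(x_0)}\in[0,1),\qquad\text{so that}\qquad\Sigma_n=S(T_n).
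$$
Thus $T_n$ is the time at which the continuous market knows as much as the discrete market knows at time $t_n$.

Let $r_*\in(1,M+1)$ solve
\begin{equation}\label{rstar}
r^{3/2}(M+1-r)=r+M-1.
\end{equation}
With $u=\sqrt r$, the left side minus the right side is $-u^5+(M+1)u^3-u^2-(M-1)$. By Descartes' rule, this polynomial has at most two positive roots, counted with multiplicity. It vanishes at $u=1$ with slope $3M-4>0$, and it is negative at $u=\sqrt{M+1}$. Hence $r_*$ exists, is the only root above $1$, and is simple.

\begin{theorem}\label{thm_uniform}
Assume \eqref{sym}, let $N\ge2$ and $t_n=n/N$, and set
$$
t_*:=\min\Big\{1,\frac{\log^+\Sigma_0}{N\log r_*}\Big\}.
$$
There is a constant $C$, depending only on $M$, such that the following hold.
\begin{enumerate}
\item For $n=0,\dots,N$,
\begin{equation}\label{uniform}
\big|(1-t_*)T_n-(t_n-t_*)^+\big|\le C\,\frac{\log N}N.
\end{equation}
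\item Whenever $\Sigma_n>N$, we have $C^{-1}r_*^{-n}\le\Sigma_n/\Sigma_0\le Cr_*^{-n}$.
\item Fix $M$ and let $\rho$ depend on $N$. Then $\max_n|T_n-t_n|\to0$ as $N\to\infty$ if and only if $\log^+\Sigma_0=o(N)$.
\end{enumerate}
\end{theorem}

Since $\log^+\Sigma_0=\log^+\big(1/(1-\rho/\sigma_{\ta}^2)\big)+O(1)$, part 3 is the criterion stated in the abstract. Part 2 of the next theorem shows that the order in \eqref{uniform} cannot be improved. Define
$$
L_N:=\frac14\log N+\frac{M-1}M\log\log N,
$$
and define positive numbers $q_k$ by $q_0:=1$ and $q_k-1/q_k=q_{k-1}$. They satisfy $q_k^2\ge k+1$.

\begin{theorem}\label{thm_fixed}
Fix $M$, $\sigma_w$, $\sigma_{\ta}$, and $\rho$ satisfying \eqref{sym}.
\begin{enumerate}
\item There is a constant $C$ such that $\max_n|T_n-t_n|\le Ch\log(e/h)$ on every grid. In particular, $\max_{0\le n\le N}|\Sigma_n-S(t_n)|\to0$ as $h\to0$.
\item Let $t_n=n/N$ and $N\to\infty$. Uniformly for $t$ in compact subsets of $[0,1)$,
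\begin{align*}
\Sigma_{\lfloor tN\rfloor}&=S(t)+tS'(t)\frac{L_N}N+O\Big(\frac1N\Big),\\
N\big(\Sigma_{\lfloor tN\rfloor+1}-\Sigma_{\lfloor tN\rfloor}\big)&=S'(t)+\big(S'(t)+tS''(t)\big)\frac{L_N}N+O\Big(\frac1N\Big).
\end{align*}
\item Let $t_n=n/N$ and $N\to\infty$. For each fixed $k\ge0$,
$$
\lambda_{N-k}\sim\frac{2\sqrt{\kappa/M}}{\sigma_wq_k}\,\frac{\sqrt N}{\log N},
\qquad\text{and}\qquad
\Pi-\Pi_N\sim\frac{16\,\sigma_w\sqrt\kappa}{M^{3/2}}\,\frac{\sum_{j\ge0}q_j^{-3}}{\sqrt N(\log N)^3}.
$$
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec_conv}.

\section{Existence and uniqueness proofs}\label{sec_unique}

We solve \eqref{rec} first and then show that every symmetric linear equilibrium leads to it.

\subsection{A monotone difference equation}

For $r>1$ and $x\ge0$, let
$$
\sA(r):=\frac{r+M-1}{Mr\sqrt{r-1}},\qquad
\sB(r,x):=\sqrt{\frac r{r-1}}-\frac{1+x}M\sqrt{r(r-1)}.
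$$
The derivatives $\sA'$, $\partial_r\sB$, and $\partial_x\sB$ are strictly negative, and $\sA$ maps $(1,\infty)$ onto $(0,\infty)$. Multiplying the $n$th equation by $\sqrt{x_n}$ shows that \eqref{rec} is equivalent to
\begin{equation}\label{rec2}
\sqrt{h_n}\,\sB(r_n,x_{n-1})=\sqrt{h_{n+1}}\,\sA(r_{n+1}),\quad n<N,\qquad\sB(r_N,x_{N-1})=0,
\end{equation}
where $x_n=x_0r_1\cdots r_n$.

\begin{lemma}\label{lem_rec}
The system \eqref{rec2} has exactly one solution in $(1,\infty)^N$, and its Jacobian is invertible there.
\end{lemma}

\begin{proof}
We claim that for each $n\le N$ there is $\bar r_n>1$ with the following properties. The first $n-1$ equations have a solution with $\sB(r_n,x_{n-1})\ge0$ exactly when $r_1\in(1,\bar r_n]$. On this interval, $r_1,\dots,r_n$ are uniquely determined, continuous, strictly increasing functions of $r_1$, and they tend to $1$ as $r_1\downarrow1$. Finally, $\sB(r_n,x_{n-1})$ decreases strictly from $\infty$ to $0$.

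The claim is clear for $n=1$. If it holds for $n<N$, then the $n$th equation can be solved for $r_{n+1}$ exactly when $r_1\in(1,\bar r_n)$. The solution increases continuously and strictly from $1$ to $\infty$. Since $x_n$ also increases, $\sB(r_{n+1},x_n)$ decreases strictly from $\infty$ to $-\infty$. Its only zero is $\bar r_{n+1}$. This proves the claim, and the only solution of \eqref{rec2} has $r_1=\bar r_N$.

Let $(\dot r_1,\dots,\dot r_N)$ lie in the kernel of the Jacobian. If $\dot r_1=0$, the first $N-1$ linearized equations give $\dot r_n=0$ for all $n$. Otherwise we may assume $\dot r_1>0$. These equations then give $\dot r_n>0$ and $\dot x_n>0$ for all $n$, which contradicts the last linearized equation.
\end{proof}

\subsection{Filtering and optimality}

Given loadings $\beta_n=(\beta_{1,n},\dots,\beta_{M,n})^\top$, define
\begin{equation}\label{kalman}
P_n^{-1}:=P_{n-1}^{-1}+\frac{\beta_n\beta_n^\top}{\sigma_n^2},\quad
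\zeta_n:=\frac{P_n\beta_n}{\sigma_n^2},\quad
\lambda_n:=\one^\top\zeta_n,\quad u_n:=P_n\one,
\end{equation}
and $\Gamma^i_{nk}:=\sum_{j\ne i}\beta_{j,n}\zeta_{j,k}$. We associate with these loadings the profile
\begin{equation}\label{canon}
\Delta\theta_{i,n}=\beta_{i,n}(\ta_i-m_{i,n-1}),\qquad\Delta m_n=\zeta_n\Delta y_n,\quad m_0=0,\qquad p_n=\one^\top m_n,
\end{equation}
and the quadratic forms
$$
Q_i(z):=\sum_{n=1}^N\Big(\sum_{k\le n}\lambda_kz_k\Big)\Big(z_n+\sum_{k<n}\Gamma^i_{nk}z_k\Big),\qquad z\in\R^N.
$$

\begin{lemma}\label{lem_foc}
Let $P_0$ be any positive definite matrix. Every linear equilibrium has the form \eqref{canon}, has $\lambda_n>0$ for all $n$, and satisfies
\begin{equation}\label{foc}
F_{i,k}:=u_{i,k}+\sum_{n>k}u_{i,n}\Gamma^i_{nk}-\lambda_k\sum_{n\ge k}\beta_{i,n}(P_{n-1})_{ii}=0\quad\text{for all }i,k.
\end{equation}
Conversely, if \eqref{foc} holds and every $Q_i$ is positive definite, then \eqref{canon} is a linear equilibrium.
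\end{lemma}

\begin{proof}
{\bf Step 1/2:} Fix a linear profile. The variables $\beta_k^\top\ta+\Delta w_k$, $k\le n$, generate $\sG_n$. By the Kalman filter, $\ta$ has conditional covariance $P_n$ given $\sG_n$, and
\begin{equation}\label{update}
\E[\ta|\sG_n]-\E[\ta|\sG_{n-1}]=\zeta_n\big(\Delta y_n-\E[\Delta y_n|\sG_{n-1}]\big).
\end{equation}
The law of $(\ta,y_1,\dots,y_N)$ is nondegenerate, so affine rules that agree almost surely are identical.

Trader $i$ can subtract her own order and the terms $g_{j,k}$, $j\ne i$, from $\Delta y_k$. By induction, her information before round $n$ is therefore
$$
\sF^i_n:=\sigma\Big(\ta_i,\ \sum_{j\ne i}\beta_{j,k}\ta_j+\Delta w_k:\ k<n\Big),
$$
whichever strategy she uses. Her deviations are thus the order processes $\Delta\theta_{i,n}+\xi_n$ with $\xi_n\in L^2(\sF^i_n)$. A deviation changes the price vector by $\Lambda\xi$, where $\Lambda$ is a deterministic lower triangular matrix depending on $i$. It changes \eqref{obj} by
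$$
\E\Big[\sum_n\xi_n\Big(\tv-p_n-\sum_{k\ge n}\Lambda_{kn}\Delta\theta_{i,k}\Big)\Big]-\E[\xi^\top\Lambda\xi].
$$

Suppose the profile is an equilibrium. Then $\Lambda+\Lambda^\top$ is positive semidefinite and
\begin{equation}\label{foc0}
\E\Big[\tv-p_n-\sum_{k\ge n}\Lambda_{kn}\Delta\theta_{i,k}\,\Big|\,\sF^i_n\Big]=0.
\end{equation}
By \eqref{eff} and \eqref{update}, we have $\Lambda_{nn}=\lambda_n$, so $\lambda_n\ge0$. If $\lambda_n=0$, semidefiniteness forces column $n$ of $\Lambda$ to vanish for every $i$. Then \eqref{foc0} gives $\E[(\tv-p_n)\ta_i]=0$. Summing over $i$ yields the contradiction $\one^\top P_n\one=0$. Hence $\lambda_n>0$.

Conditioning \eqref{foc0} on $\sG_{n-1}$ gives $\sum_{k\ge n}\Lambda_{kn}\E[\Delta\theta_{i,k}|\sG_{n-1}]=0$. By backward induction, $\E[\Delta\theta_{i,n}|\sG_{n-1}]=0$ for all $n$. Together with \eqref{update}, this gives \eqref{canon}.

{\bf Step 2/2:} Consider any profile of the form \eqref{canon}. By \eqref{update} and induction, $m_n=\E[\ta|\sG_n]$, so \eqref{eff} holds. Let $z_n$ be the change in $\Delta y_n$ caused by a deviation $\xi$ of trader $i$. The rivals' reactions give $\xi_n=z_n+\sum_{k<n}\Gamma^i_{nk}z_k$. Hence $z$ also ranges over all processes with $z_n\in L^2(\sF_n^i)$. The change in \eqref{obj} equals $\E[\sum_kz_kY_k]-\E[Q_i(z)]$, where
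$$
Y_k:=\tv-p_k+\sum_{n>k}(\tv-p_n)\Gamma^i_{nk}-\lambda_k\sum_{n\ge k}\Delta\theta_{i,n}.
$$
The variable $Y_k$ is centered and orthogonal to $y_1,\dots,y_{k-1}$, and $\E[Y_k\ta_i]=F_{i,k}$. By joint normality, $\E[Y_k|\sF^i_k]=0$ if and only if $F_{i,k}=0$. This proves both the necessity of \eqref{foc} and the converse.
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}

\begin{proof}[Proof of parts 1 and 2]
Part 1 follows from Lemma \ref{lem_rec}. For part 2, let $\beta_n=b_n\one$, $G_n:=\one^\top P_n\one$, and $x_n:=\kappa/G_n$. Then \eqref{kalman} gives
$$
P_n=s\Big(I-\frac{\one\one^\top}M\Big)+\frac{G_n}{M^2}\one\one^\top,\qquad
d_n=\frac{\kappa b_n^2}{\sigma_n^2},\qquad\lambda_n=\frac{G_nb_n}{\sigma_n^2},
$$
and consequently
$$
u_{i,n}=\frac{G_n}M,\qquad\zeta_{i,n}=\frac{\lambda_n}M,\qquad(P_n)_{ii}=\frac{G_n(1+x_n)}{M^2},\qquad b_n\lambda_n=\frac{d_n}{x_n}.
$$
Since equilibria have $\lambda_n>0$, we may assume $b_n>0$ for all $n$. Then \eqref{canon} has the form \eqref{eqm}. With $e_n:=G_n/\lambda_n=\sigma_n^2/b_n=\sigma_n\sqrt{\kappa/d_n}$, we obtain
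\begin{equation}\label{Fsym}
\frac{MF_{i,k}}{\lambda_k}=e_k+\sum_{n>k}e_n(1-A_n)-\sum_{n\ge k}e_n(1-B_n)=\sum_{n\ge k}e_nB_n-\sum_{n>k}e_nA_n.
\end{equation}
Thus \eqref{foc} is equivalent to \eqref{rec}, which proves uniqueness.

For existence, we show that $Q_i$ is positive definite at the solution of \eqref{rec}. Set $\mu_n:=e_nG_n$ and $\epsilon_n:=(r_n-1)/M$. Then $A_nr_n=1+\epsilon_n$ and $B_n=1-\epsilon_n(1+x_{n-1})$. The recursion says that $\mu_nB_n=\mu_{n+1}(1+\epsilon_{n+1})$ for $n<N$ and that $B_N=0$. Therefore,
\begin{equation}\label{tele}
\sum_{n=1}^N\mu_n\big((1+\epsilon_n)H_{n-1}-B_nH_n\big)=0\quad\text{for every sequence $H$ with }H_0=0.
\end{equation}
Make the invertible substitution $\delta_n=\sum_{k\le n}\lambda_kz_k=G_n\gamma_n$, with $\delta_0=\gamma_0=0$. Writing $c_1:=(M-1)/M$, we get
\begin{equation}\label{Q}
Q_i=\sum_n\delta_n\Big(\frac{\Delta\delta_n}{\lambda_n}+c_1b_n\delta_{n-1}\Big)=\sum_n\mu_n\big(\gamma_n^2-(1+\epsilon_n)\gamma_n\gamma_{n-1}\big).
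\end{equation}
Adding \eqref{tele} with $H_n=\gamma_n^2/2$ gives
$$
Q_i=\frac12\sum_n\mu_n\big((1+\epsilon_n)(\Delta\gamma_n)^2+\epsilon_nx_{n-1}\gamma_n^2\big).
$$
This form is positive definite, so Lemma \ref{lem_foc} applies.
\end{proof}

\begin{proof}[Proof of part 3]
The map $F$ in \eqref{foc} is smooth in $(\beta,P_0)$, and the forms $Q_i$ stay positive definite near the symmetric equilibrium. By Lemma \ref{lem_foc} and the implicit function theorem, it suffices to show that $\partial_\beta F$ is invertible there.

This Jacobian commutes with permutations of the traders. It therefore preserves the symmetric directions and the complementary space of directions $\eta$ with $\one^\top\eta_n=0$ for all $n$. It is injective on the symmetric directions by \eqref{Fsym} and Lemma \ref{lem_rec}, because $b\mapsto r$ is a diffeomorphism. It remains to consider a kernel vector $\eta$ with $\one^\top\eta_n=0$.

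{\bf Step 1/2:} Dots denote derivatives in the direction $\eta$. Define vectors $\gamma_n:=-s\sum_{k\le n}\eta_k/e_k$ and $\delta_n:=G_n\gamma_n$. The derivative of $P_n^{-1}$ is $-(\gamma_n\one^\top+\one\gamma_n^\top)/s$. Hence
$$
\dot P_n=\frac{\delta_n\one^\top+\one\delta_n^\top}M,\qquad\dot u_n=\delta_n,\qquad
\dot\zeta_n=\lambda_n\gamma_n-\frac{\Delta\gamma_n}{b_n}=-\frac{\Delta\delta_n}{b_nG_{n-1}},\qquad\dot\lambda_n=0.
$$
Moreover, $\Gamma^i_{nk}=c_1b_n\lambda_k$ and $\dot\Gamma^i_{nk}=-\eta_{i,n}\lambda_k/M-b_n\dot\zeta_{i,k}$. Fix $i$, and from now on let $\eta_n,\gamma_n,\delta_n$ denote the $i$th components. The equation $\dot F_{i,k}/\lambda_k=0$ reads
$$
\frac{\delta_k}{\lambda_k}+\chi_k\Delta\delta_k+\sum_{n>k}\Big(c_1b_n\delta_n-\frac{G_n\eta_n}{M^2}\Big)
-\sum_{n\ge k}\Big(\frac{G_{n-1}(1+x_{n-1})\eta_n}{M^2}+\frac{2b_n\delta_{n-1}}M\Big)=0,
$$
where $\chi_k:=(M\lambda_kb_kG_{k-1})^{-1}\sum_{n>k}G_nb_n\ge0$.

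{\bf Step 2/2:} Multiply this equation by $\Delta\delta_k$, sum over $k$, and drop the nonnegative terms $\chi_k(\Delta\delta_k)^2$. We use the second equality in \eqref{Q} together with
$$
\frac{2b_nG_nG_{n-1}}M=2\epsilon_n\mu_n,\qquad-\frac{G_nG_{n-1}\eta_n}{M^2}=\frac{c_1\mu_n\Delta\gamma_n}{x_{n-1}}.
$$
With $c_2:=(1+c_1)/2$ and $\psi_n:=c_2+c_1/x_n$, the result is
\begin{align*}
0&\ge\sum_n\mu_n\Big(\gamma_n^2-(1+3\epsilon_n)\gamma_n\gamma_{n-1}+\frac{c_1\Delta\gamma_n}{x_{n-1}}\big(\gamma_{n-1}+(1+x_{n-1})\gamma_n\big)\Big)\\
&=\sum_n\mu_n\Big(c_2(\Delta\gamma_n)^2-3\epsilon_n\gamma_n\gamma_{n-1}+\psi_{n-1}(\gamma_n^2-\gamma_{n-1}^2)\Big).
\end{align*}
Add \eqref{tele} with $H_n=\psi_n\gamma_n^2$. Since $B_n\ge0$ and $\psi_n\le\psi_{n-1}$, we find
\begin{equation}\label{energy}
0\ge\sum_n\mu_n\epsilon_n\Big((1+x_{n-1})\psi_{n-1}\gamma_n^2-3\gamma_n\gamma_{n-1}+\psi_{n-1}\gamma_{n-1}^2\Big).
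\end{equation}
Because $c_1\ge\frac12$ and $c_2\ge\frac34$, every $x>0$ satisfies
$$
(1+x)\Big(c_2+\frac{c_1}x\Big)^2\ge(1+x)\Big(\frac9{16}+\frac3{4x}\Big)\ge\frac{21}{16}+\frac{3\sqrt3}4>\frac94.
$$
So each summand in \eqref{energy} is positive definite in $(\gamma_n,\gamma_{n-1})$. It follows that $\gamma=0$, and hence $\eta=0$.
\end{proof}

\section{Convergence proofs}\label{sec_conv}

Positive constants $c$ and $C$ may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

\subsection{Estimates for the limit}

In addition to $\phi$ and $\Phi$, we use
$$
\Psi(x):=\int_0^x\phi(u)\,du,\qquad R(x):=\frac{\Phi(x)}{\phi(x)},\qquad
f(x):=\frac1{M\sqrt{\phi(x)}}\int_x^\infty\frac{\sqrt{\phi(u)}}u\,du.
$$
Differentiation gives
\begin{equation}\label{odes}
R'=-1+\Big(\frac2M-\frac\alpha x\Big)R,\qquad Mf'=-\frac1x+\Big(1-\frac{M-2}x\Big)f.
\end{equation}

\begin{lemma}\label{lem_ode}
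Let $\underline x>0$.
\begin{enumerate}
\item For $x\ge\underline x$, with constants depending on $M$ and $\underline x$,
\begin{gather*}
R\asymp1,\qquad R=\frac M2\Big(1+\frac{M-2}x\Big)+O(x^{-2}),\qquad|R'|+|R''|\le Cx^{-2},\\
f^{(i)}=(1/x)^{(i)}+O(x^{-i-2})\quad(0\le i\le3),\qquad\Phi(x)\int_{\underline x}^x\frac{du}{\phi(u)}\le C.
\end{gather*}
\item For $0<x\le M+1$, with constants depending on $M$,
$$
\Psi(x)\asymp x\phi(x)\le Cx,\qquad\Psi(x)\int_x^{M+1}\frac{du}{u^2\phi(u)}\le C.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have
$$
R(x)=\int_0^\infty\Big(1+\frac ux\Big)^\alpha e^{-2u/M}du,\qquad
xf(x)=\frac1M\int_0^\infty\Big(1+\frac ux\Big)^{-2/M}e^{-u/M}du.
$$
Both are smooth positive functions of $1/x\in[0,1/\underline x]$, and Taylor's theorem gives the expansions. By l'H\^opital's rule, $\phi(x)\int_{\underline x}^xdu/\phi(u)\to M/2$ as $x\to\infty$, which completes part 1. Part 2 follows from $\phi(x)\asymp x^\alpha$ and $\alpha\ge0$.
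\end{proof}

\subsection{Estimates for the recursion}

Let $(x_n)$ solve \eqref{rec}. Since $B_n\ge0$, we have
$$
D_n:=d_n\Big(1+\frac1{x_{n-1}}\Big)=d_n+r_n-1\le M.
$$
In particular, $d_n\le M$ and $r_n\le M+1$. By \eqref{rec}, the two formulas
\begin{equation}\label{omega}
\omega_{n-1}=\frac{h_nA_n^2}{d_n},\qquad\omega_n=\frac{h_nB_n^2}{d_n},\qquad n=1,\dots,N,
\end{equation}
consistently define $\omega_0,\dots,\omega_N$. We set
$$
K_n:=\frac{\omega_n}{\phi(x_n)},\qquad U_n:=K_n\Phi(x_n)=\omega_nR(x_n),
$$
so that $K_N=U_N=0$. The continuous-time analogues of $K_n$ and $U_n$ are a constant and the remaining time. The next two lemmas measure the discrepancies.

\begin{lemma}\label{lem_step}
For $n=1,\dots,N$, with constants depending only on $M$,
$$
K_{n-1}\int_{x_{n-1}}^{x_n}\phi(u)\,du=h_ne^{O(D_n)},\qquad
0\le K_{n-1}-K_n\le Ch_nD_n\frac{1+1/x_{n-1}}{\phi(x_{n-1})}.
$$
Moreover, $\phi(u)\asymp\phi(x_{n-1})$ for $u\in[x_{n-1},x_n]$.
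\end{lemma}

\begin{proof}
For such $u$, we have $|\log\phi(u)-\log\phi(x_{n-1})|\le2D_n$. Also, $1/r_n\le A_n\le1$ and $K_{n-1}=h_nA_n^2/(d_n\phi(x_{n-1}))$. The first and last claims follow. Next,
$$
\sqrt{\frac{K_n}{K_{n-1}}}=\Big[\Big(1-\frac{D_n}M\Big)e^{D_n/M}\Big]\cdot\Big[r_ne^{1-r_n}\Big]^{1/M}\cdot\frac{Mr_n^{-(M-1)/M}}{1+(M-1)/r_n}.
$$
All three factors lie in $[0,1]$, the third by the AM-GM inequality. Each is a smooth function of $D_n\in[0,M]$ or of $r_n\in[1,M+1]$, with value $1$ and derivative $0$ at the left endpoint. Thus $0\le K_{n-1}-K_n\le CD_n^2K_{n-1}$, which gives the remaining claim.
\end{proof}

\begin{lemma}\label{lem_tail}
Suppose $x_j\ge\underline x>0$. With constants depending only on $M$ and $\underline x$, we have $d_n\asymp h_n/(1-t_{n-1})$ for $n>j$. For $n\ge j$, we have
$$
U_n\asymp1-t_n,\qquad0\le K_j\Phi(x_n)-U_n\le Ch,\qquad
\big|K_j\Phi(x_n)-(1-t_n)\big|\le Ch\log\frac eh.
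$$
\end{lemma}

\begin{proof}
For $n>j$, we have $D_n\asymp d_n$. Lemma \ref{lem_step} and $R\asymp1$ give
\begin{equation}\label{dU}
U_{n-1}-U_n=K_{n-1}\int_{x_{n-1}}^{x_n}\phi(u)\,du+(K_{n-1}-K_n)\Phi(x_n)=h_ne^{O(d_n)}.
\end{equation}
Summing from $U_N=0$ gives $U_n\asymp1-t_n$. By \eqref{omega}, $U_{n-1}\asymp h_n/d_n$, and the estimate for $d_n$ follows. Summing \eqref{dU} again, we get
$$
|U_n-(1-t_n)|\le C\sum_{k>n}\frac{h_k^2}{1-t_{k-1}}\le C\int_0^1\min\Big\{1,\frac h{1-t}\Big\}dt=Ch\log\frac eh.
$$
Finally, Lemmas \ref{lem_step} and \ref{lem_ode}.1 give
\[
0\le(K_j-K_n)\Phi(x_n)\le Ch\,\Phi(x_n)\int_{\underline x}^{x_n}\frac{du}{\phi(u)}\le Ch.\qedhere
\]
\end{proof}

\subsection{Convergence uniformly in the correlation}

\begin{proof}[Proof of Theorem \ref{thm_uniform}]
Constants depend only on $M$, and $\varepsilon:=\log N/N$. If $x_0\ge1$, then $t_*=0$ and part 2 is void. In that case, \eqref{uniform} follows from Lemma \ref{lem_tail} with $j=0$ and $\underline x=1$, since $K_0\Phi(x_0)=1+O(\varepsilon)$ and $K_0\Phi(x_0)T_n=t_n+O(\varepsilon)$.

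In Steps 1 and 2 we therefore assume $x_0<1$. Let $\ell$ be the first index with $x_\ell\ge1/N$, and let $j$ be the first index with $x_j\ge1$. Either index is set to $N$ if it does not exist. Then $\ell\le j$ and $x_j\le M+1$. If $\ell\ge1$, then $x_\ell\le(M+1)/N$.

{\bf Step 1/3:} We prove \eqref{uniform} with $t_\ell$ in place of $t_*$. We have
\begin{equation}\label{late}
K_j\Phi(x_n)=1-t_n+O(\varepsilon),\qquad n\ge j.
\end{equation}
This follows from Lemma \ref{lem_tail} if $j<N$ and is trivial if $j=N$. In particular, $K_j\le C$.

For $1\le k\le j$, we have $D_k\le2(r_k-1)\le C\log r_k$. Lemma \ref{lem_step} gives
$$
0\le K_{k-1}-K_k\le\frac CN\,\frac{r_k-1}{x_{k-1}\phi(x_{k-1})}\le\frac CN\int_{x_{k-1}}^{x_k}\frac{du}{u^2\phi(u)}.
$$
Set $V_n:=K_n\Psi(x_n)$. By Lemmas \ref{lem_ode}.2 and \ref{lem_step}, for $n\le j$ and $1\le k\le j$,
\begin{gather}
0\le V_n-K_j\Psi(x_n)\le C/N,\label{V}\\
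\Delta V_k=K_{k-1}\int_{x_{k-1}}^{x_k}\phi(u)\,du-(K_{k-1}-K_k)\Psi(x_k)=\frac{1+O(\log r_k)}N.\nonumber
\end{gather}
Since $\log(x_j/x_\ell)\le\log((M+1)N)$, summation yields
$$
K_j\big(\Psi(x_n)-\Psi(x_\ell)\big)=t_n-t_\ell+O(\varepsilon),\qquad\ell\le n\le j.
$$
For $n\le\ell$, we have $0\le\Psi(x_n)-\Psi(x_0)\le C/N$. Because $\Phi+\Psi$ is constant, these estimates and \eqref{late} give, for all $n$,
$$
K_j\big(\Phi(x_0)-\Phi(x_n)\big)=(t_n-t_\ell)^++O(\varepsilon),\qquad K_j\Phi(x_0)=1-t_\ell+O(\varepsilon).
$$
As $0\le T_n\le1$, we conclude that $(1-t_\ell)T_n=(t_n-t_\ell)^++O(\varepsilon)$.

{\bf Step 2/3:} We prove part 2 and show that $t_\ell=t_*+O(\varepsilon)$, which completes part 1. If $\ell=0$, then $\Sigma_0\le N$ and both claims are immediate.

Let $\ell\ge1$ and set $\nu_n:=\sqrt{Nx_n\omega_n}$. By Lemma \ref{lem_ode}.2 and \eqref{V}, we have $\nu_n^2\le CNV_n\le C$ for $n\le\ell$. For $1\le n\le\ell$, \eqref{omega} gives
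\begin{equation}\label{nu}
\nu_{n-1}=\sA(r_n),\qquad\nu_n=\sB(r_n,x_{n-1})=\sB(r_n,0)+O(x_{n-1}).
\end{equation}
So $r_1,\dots,r_\ell$ lie in an interval $J=[1+c,M+1]$, which we choose to contain $r_*$. Thus $x_0,\dots,x_\ell$ grow geometrically, and $\sum_{n\le\ell}x_n\le C$.

Let $\nu_*:=\sA(r_*)$. By the discussion after \eqref{rstar}, the function
$$
\sB(r,0)-\sA(r)=\frac{r^{3/2}(M+1-r)-(r+M-1)}{Mr\sqrt{r-1}}
$$
has the same sign as $\sA(r)-\nu_*$ on $J$. Both functions vanish only at $r_*$, and both zeros are simple. Their quotient is therefore bounded below on $J$ by a positive constant. Hence
$$
|\sB(r,0)-\nu_*|\ge(1+c)|\sA(r)-\nu_*|,\qquad r\in J.
$$
With \eqref{nu}, this gives $(1+c)|\nu_{n-1}-\nu_*|\le|\nu_n-\nu_*|+Cx_{n-1}$. Summing over $1\le n\le\ell$, we get
$$
c\sum_{n<\ell}|\nu_n-\nu_*|\le|\nu_\ell-\nu_*|+C\le C.
$$
Since $|\sA'|\ge c$ on $J$, it follows that $\sum_{n=1}^\ell|\log r_n-\log r_*|\le C$. Therefore,
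\begin{equation}\label{geom}
\log(x_n/x_0)=n\log r_*+O(1),\qquad n\le\ell,
\end{equation}
which proves part 2.

If $x_\ell\ge1/N$, then $|\log x_\ell|\le C\log N$, and \eqref{geom} gives $t_\ell=\log\Sigma_0/(N\log r_*)+O(\varepsilon)$. As $t_\ell\le1$, this implies $t_\ell=t_*+O(\varepsilon)$. If $x_\ell<1/N$, then $\ell=N$, and \eqref{geom} gives $\log\Sigma_0\ge N\log r_*-C$. So $t_\ell=1=t_*+O(1/N)$.

{\bf Step 3/3:} If $\log^+\Sigma_0=o(N)$, then $t_*\to0$, and \eqref{uniform} gives $\max_n|T_n-t_n|\to0$. Otherwise, there is $a\in(0,1)$ with $x_0\le(M+1)^{-2aN}$ along a subsequence. For $n=\lfloor aN\rfloor$, we then have $x_n\le x_0(M+1)^n\to0$. Since $0<\Phi(0)<\infty$, we get $T_n\to0$, whereas $t_n\to a$. This proves part 3.
\end{proof}

\subsection{Exact error terms}

\begin{proof}[Proof of Theorem \ref{thm_fixed}]
We use Lemmas \ref{lem_ode} and \ref{lem_tail} with $j=0$ and $\underline x=x_0$.

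\medskip\noindent 1: Lemma \ref{lem_tail} shows that $K_0\Phi(x_0)-1$ and $K_0\Phi(x_0)T_n-t_n$ are both $O(h\log(e/h))$. This gives the bound. The limit follows because $\Sigma_n=S(T_n)$ and $S$ is uniformly continuous.

\medskip\noindent 2: Now $h_n=1/N$. By Lemma \ref{lem_tail}, $K_0\asymp1$ and $K_0\Phi(x_{N-1})\asymp1/N$. Hence $\phi(x_N)\asymp1/N$. Taking logarithms gives
\begin{equation}\label{xN}
x_N=\frac M2\log N+(M-2)\log\log N+O(1).
\end{equation}

Next we refine \eqref{dU}. With $x=x_{n-1}$ and $d=d_n$, we have
$$
A_n^2=1-\frac{2(M-1)d}{Mx}+O\Big(\frac{d^2}{x^2}\Big),\qquad
B_n^2R(x+d)=B_n^2R(x)+dR'(x)+O\Big(\frac{d^2}{x^2}\Big).
$$
Therefore, by \eqref{odes} and the expansion of $R$,
\begin{align*}
N(U_{n-1}-U_n)&=\frac{A_n^2R(x)-B_n^2R(x+d)}d\\
&=\Big(\frac2M-\frac\alpha x\Big)R(x)-R'(x)-\frac d{M^2}\Big(1+\frac1x\Big)^2R(x)+O\Big(\frac d{x^2}\Big)\\
&=1-\frac d{2M}-\frac d{2x}+O\Big(\frac d{x^2}\Big).
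\end{align*}
Here $d/x=\log r_n+O(d/x^2)$ and $\sum_nd_n/x_{n-1}^2\le C$. Summing, and using $K_0\Phi(x_n)=U_n+O(1/N)$, we obtain
$$
K_0\Phi(x_n)=1-t_n-\frac1N\Big(\frac{x_N-x_n}{2M}+\frac12\log\frac{x_N}{x_n}\Big)+O\Big(\frac1N\Big).
$$

Let $n=\lfloor tN\rfloor$ with $t$ in a compact subset of $[0,1)$. By part 1, $x_n$ is bounded. So \eqref{xN} gives $K_0\Phi(x_n)=1-t-L_N/N+O(1/N)$. Using this at $t$ and at $0$, we find
\begin{equation}\label{clock}
K_0\Phi(x_0)=1-\frac{L_N}N+O\Big(\frac1N\Big),\qquad T_n=t\Big(1+\frac{L_N}N\Big)+O\Big(\frac1N\Big).
\end{equation}
The first expansion follows from $\Sigma_n=S(T_n)$.

Lemma \ref{lem_tail} also gives $d_{n+1}=O(1/N)$ and $K_n=K_0+O(1/N)$. By \eqref{S}, we have $S'(T_n)=-\Phi(x_0)/(x_n^2\phi(x_n))$. Hence, by \eqref{omega},
$$
N(\Sigma_{n+1}-\Sigma_n)=-\frac{A_{n+1}^2}{K_n\phi(x_n)x_nx_{n+1}}=\frac{S'(T_n)}{K_0\Phi(x_0)}+O\Big(\frac1N\Big).
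$$
Inserting \eqref{clock} gives the second expansion.

\medskip\noindent 3: Lemma \ref{lem_tail} gives
\begin{equation}\label{end}
d_{N-k}\le\frac C{k+1},\qquad0\le x_N-x_{N-k}\le C\log(k+2),\qquad0\le k<N.
\end{equation}
In particular, $x_{N-k}\sim\frac M2\log N$ for fixed $k$. The condition $B_N=0$ gives $d_N\to M$, and \eqref{rec} can be written as
$$
\sqrt{\frac M{d_n}}-\Big(1+\frac1{x_{n-1}}\Big)\sqrt{\frac{d_n}M}=A_{n+1}\sqrt{\frac M{d_{n+1}}}.
$$
By induction on $k$, we get $d_{N-k}\to M/q_k^2$. The claim about $\lambda_{N-k}$ now follows from \eqref{eqm}.

The insiders' total order is $b_n(\tv-p_{n-1})$, so $\Pi_N=\sum_nb_n\kappa\Sigma_n$. Using \eqref{eqm}, and substituting $x=1/S(t)$ in the definition of $\Pi$, we obtain
\begin{equation}\label{profits}
\frac{\Pi_N}{\sigma_w\sqrt\kappa}=\frac1{\sqrt N}\sum_{n=1}^N\frac{\sqrt{d_n}}{x_n},\qquad
\frac\Pi{\sigma_w\sqrt\kappa}=Mf(x_0)\sqrt{\frac{\phi(x_0)}{\Phi(x_0)}}=Mf(x_0)\sqrt{\omega_0}+O\Big(\frac{\log N}N\Big).
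\end{equation}
The last equality uses $\omega_0=K_0\phi(x_0)$ and \eqref{clock}. Since $\omega_N=0$, telescoping $f(x_n)\sqrt{\omega_n}$ gives
$$
Mf(x_0)\sqrt{\omega_0}=\sum_{n=1}^N\sqrt{\frac{d_n}N}\cdot\frac M{d_n}\big(A_nf(x_{n-1})-B_nf(x_n)\big).
$$
With $x=x_n$ and $d=d_n$, Taylor's theorem, \eqref{odes}, and Lemma \ref{lem_ode}.1 give
\begin{align*}
\frac Md\big(A_nf(x-d)-B_nf(x)\big)
&=M\frac{f(x-d)-f(x)}d-\frac{M-1}xf(x-d)+\Big(1+\frac1{x-d}\Big)f(x)\\
&=\frac1x+d\Big(\frac M2f''(x)+\frac{M-1}xf'(x)+\frac{f(x)}{x^2}\Big)+O\Big(\frac d{x^4}\Big)\\
&=\frac1x+\frac{2d}{x^3}+O\Big(\frac d{x^4}\Big).
\end{align*}
Combining these identities with \eqref{profits} yields
$$
\frac{\sqrt N(\Pi-\Pi_N)}{\sigma_w\sqrt\kappa}=\sum_{k=0}^{N-1}\frac{d_{N-k}^{3/2}}{x_{N-k}^3}\Big(2+O\Big(\frac1{x_{N-k}}\Big)\Big)+O\Big(\frac{\log N}{\sqrt N}\Big).
$$
By \eqref{end}, the terms with $k>(\log N)^7$ contribute $O((\log N)^{-7/2})$. For the other terms, $x_{N-k}\sim\frac M2\log N$ uniformly in $k$. By \eqref{end} and dominated convergence, $(\log N)^3$ times the right-hand side tends to
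\[
2\Big(\frac2M\Big)^3\sum_{k\ge0}\frac{M^{3/2}}{q_k^3}=\frac{16}{M^{3/2}}\sum_{k\ge0}q_k^{-3}.\qedhere
\]
\end{proof}

\end{document}
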